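# A Short Convergence Proof for Distributed Nonconvex Gradient Descent with Unsaturated Quantizers

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper gives a short, self-contained proof of the convergence theorem of Yoshida, Hayashi, and Takai for quantized distributed gradient descent. The setting is theirs: bounded Lipschitz gradients, a fixed connected undirected network, diminishing step-size and zoom-in parameters, and finite-level quantizers that do not saturate. We show that the agents reach consensus and that the global cost either tends to $-\infty$ or converges while its gradient tends to zero. Consensus is read off from a single iteration, and convergence of the gradient follows by adding two inequalities. The proof covers every positive gain and needs no Hessian assumption. An example shows that a lower bound on the cost, left implicit in the original theorem, cannot be omitted.

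***key words:*** *multiagent system, distributed nonconvex optimization, quantized communication*

## 1. Introduction

Agents that minimize a common cost over a digital network can exchange only finitely many symbols in each round. A standard remedy is to transmit quantized differences on a shrinking scale. Li et al. used this technique for average consensus [1], and Yi and Hong applied it to convex optimization [2]. For nonconvex costs, Xu et al. obtained linear convergence under the Polyak–Łojasiewicz condition [3]. Yoshida et al. considered smooth costs with bounded gradients [4]. Their main result, Theorem 1 of [4], states that, in the absence of saturation, the gradient norm at the average estimate has lower limit zero, and that it tends to zero if the Hessians are Lipschitz continuous.

Proofs of such results usually have three stages. First, the disagreement is bounded by a geometric estimate for powers of the mixing matrix and by lemmas on convolution sums [4]–[6]. Second, a descent inequality shows that the gradient is small along a subsequence. Third, this is extended to the whole sequence. For the third stage, Bottou et al. [7, Corollary 4.12] and Yoshida et al. [4] use second-order assumptions. These are known to be avoidable. Bertsekas and Tsitsiklis treated gradient methods with errors by studying the intervals on which the gradient norm crosses between two levels [8]. Orabona simplified the argument [9], and Li and Milzarek gave an abstract version [10]. Zeng and Yin obtained convergence without a Hessian assumption for unquantized distributed gradient descent with polynomially decaying step-sizes [6]. The shortest route that we know from this literature thus consists of a mixing estimate, a descent inequality, and a crossing argument.

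The contribution of this paper is a proof that needs neither the mixing estimate nor the crossing argument. It rests on two observations.

1. An unsaturated finite-level quantizer limits how far an agent moves in one iteration. Solving the update rule for its coupling term then bounds the disagreement, with no recursion in time. We have not seen consensus derived in this way.
2. The squared gradient norm, divided by twice the smoothness constant, can rise only by the amount that the cost falls, up to a summable error. Hence it converges along with the cost.

The second observation is a first-order version of the idea in [7] of following the squared gradient norm. Potentials that add this quantity to the cost were used for convex problems by Diakonikolas and Wang [11]. The alternative between divergence of the cost and convergence of the gradient is modeled on [8], and absorbing summable errors into a monotone sequence is a classical device [12]. No result of these papers is used in our proofs.

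Section 2 recalls the problem and the algorithm. Section 3 proves the convergence theorem and, separately, a sufficient condition for non-saturation. Section 4 gives an example, and Section 5 contains concluding comments.

## 2. Problem Formulation

We write $\mathbb N=\{0,1,\dots\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $[x]_\ell$ is the $\ell$-th entry of $x$. The constants in $O(\cdot)$ do not depend on the iteration $k$. The model and Assumptions 1–5 are those of [4].

### 2.1 Nonconvex Optimization

The agents in $\mathcal V=\{1,\dots,n\}$ seek to solve

$$
\underset{w\in\mathbb R^p}{\text{minimize}}\ \ F(w)=\sum_{i=1}^n f_i(w), \tag{1}
$$

where each $f_i:\mathbb R^p\to\mathbb R$ is differentiable and possibly nonconvex.

**Assumption 1:** There are $C_g,L>0$ such that $\|\nabla f_i(x)\|\le C_g$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$.

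The agents are linked by a fixed undirected graph $\mathcal G$ with weight matrix $A=[a_{ij}]$. The set $\mathcal N_i$ consists of $i$ and its neighbors.

**Assumption 2:** $\mathcal G$ is connected.

**Assumption 3:** For some $\theta\in(0,1)$, we have $a_{ij}=a_{ji}>\theta$ when $j\in\mathcal N_i$. All other weights are zero.

**Assumption 4:** Every row and every column of $A$ sums to one.

### 2.2 Distributed Quantized Algorithm

Fix an integer $K\ge1$. The quantizer $Q$ rounds each entry to the nearest element of $\{-K,\dots,K\}$, with ties broken toward zero. Starting from given $w_i[0]$ and $w_i^Q[-1]$, agent $i$ forms

$$
x_i[k]=\frac{w_i[k]-w_i^Q[k-1]}{h[k]},\qquad y_i[k]=Q(x_i[k]), \tag{2}
$$

and transmits $y_i[k]$. The decoded value is $w_i^Q[k]=w_i^Q[k-1]+h[k]y_i[k]$. With a gain $d>0$, the estimate is updated by

$$
w_i[k+1]=w_i[k]-d\sum_{j=1}^n a_{ij}\bigl(w_i^Q[k]-w_j^Q[k]\bigr)-\alpha[k]\nabla f_i(w_i[k]). \tag{3}
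$$

**Assumption 5:** The step-size $\alpha[k]\ge0$ and the zoom-in parameter $h[k]>0$ satisfy $\sum_k\alpha[k]=\infty$, $\sum_k\alpha^2[k]<\infty$, and $\sum_k h^2[k]<\infty$.

The quantization error is $e_i[k]=y_i[k]-x_i[k]$. We say that there is *no saturation* if $\|e_i[k]\|_\infty\le1/2$ for all $i\in\mathcal V$ and $k\in\mathbb N$. This is equivalent to $\|x_i[k]\|_\infty\le K+1/2$ for all $i$ and $k$. The definitions give

$$
w_i^Q[k]=w_i[k]+h[k]e_i[k],\qquad w_i[k+1]=w_i^Q[k]+h[k+1]x_i[k+1]. \tag{4}
$$

## 3. Convergence Analysis

Let $\bar w[k]=\frac1n\sum_i w_i[k]$ and $\Delta[k]=\max_i\|w_i[k]-\bar w[k]\|$. We begin by bounding the disagreement.

**Lemma 1:** Under Assumptions 1–5, if there is no saturation, then

$$
\Delta[k]=O\bigl(\alpha[k]+h[k]+h[k+1]\bigr).
$$

In particular, $\sum_k\Delta^2[k]<\infty$.

*Proof:* Substituting (4) into (3) and solving for the coupling term gives

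$$
\begin{aligned}
d\sum_j a_{ij}\bigl(w_i[k]-w_j[k]\bigr)
={}&-h[k]e_i[k]-h[k+1]x_i[k+1]-\alpha[k]\nabla f_i(w_i[k])\\
&-dh[k]\sum_j a_{ij}\bigl(e_i[k]-e_j[k]\bigr).
\end{aligned} \tag{5}
$$

The errors $e_j$, the inputs $x_i$, and the gradients are bounded. Hence the right-hand side is $O(\alpha[k]+h[k]+h[k+1])$.

The linear map $(z_i)_i\mapsto\bigl(\sum_j a_{ij}(z_i-z_j)\bigr)_i$ is injective on the subspace $\sum_i z_i=0$. Indeed, suppose that the image is zero, and fix a coordinate. An agent attaining the maximum of this coordinate shares its value with all its neighbors. By connectivity all agents have that value, which must then be zero. In finite dimension, an injective linear map has a bounded inverse on its range. Applying this to $z_i=w_i[k]-\bar w[k]$ proves the lemma. □

We can now prove the main theorem.

**Theorem 1:** Let $d>0$. Under Assumptions 1–5, if there is no saturation, then $\Delta[k]\to0$, and either $F(\bar w[k])\to-\infty$, or $F(\bar w[k])$ has a finite limit and

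$$
\lim_{k\to\infty}\Bigl\|\sum_{i=1}^n\nabla f_i(\bar w[k])\Bigr\|=0. \tag{6}
$$

In particular, (6) holds whenever $F$ is bounded below.

*Proof:* Lemma 1 gives $\Delta[k]\to0$. Put

$$
f=\frac Fn,\qquad g[k]=\nabla f(\bar w[k]),\qquad v[k]=\frac1n\sum_i\nabla f_i(w_i[k]).
$$

Since $A$ is symmetric, averaging (3) gives $\bar w[k+1]=\bar w[k]-\alpha[k]v[k]$. By Assumption 1, $\nabla f$ is $L$-Lipschitz, the norms of $g[k]$ and $v[k]$ are at most $C_g$, and $\|v[k]-g[k]\|\le L\Delta[k]$. The sequence

$$
S[k]=LC_g\,\alpha[k]\Delta[k]+\tfrac L2C_g^2\,\alpha^2[k]
$$

is summable by Lemma 1 and the Cauchy–Schwarz inequality.

Integrating $\nabla f$ along the step gives the usual descent inequality

$$
\begin{aligned}
f(\bar w[k+1])&\le f(\bar w[k])-\alpha[k]\,g[k]^\top v[k]+\tfrac L2\alpha^2[k]\|v[k]\|^2\\
&\le f(\bar w[k])-\alpha[k]\|g[k]\|^2+S[k].
\end{aligned} \tag{7}
$$

Squaring the Lipschitz bound $\|g[k+1]\|\le\|g[k]\|+L\alpha[k]\|v[k]\|$ gives

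$$
\begin{aligned}
\frac{\|g[k+1]\|^2}{2L}&\le\frac{\|g[k]\|^2}{2L}+\alpha[k]\|g[k]\|\|v[k]\|+\tfrac L2\alpha^2[k]\|v[k]\|^2\\
&\le\frac{\|g[k]\|^2}{2L}+\alpha[k]\|g[k]\|^2+S[k].
\end{aligned} \tag{8}
$$

Let $T[k]=\sum_{r\ge k}S[r]$, so that $T[k]\to0$. By (7), and by the sum of (7) and (8), both

$$
f(\bar w[k])+T[k]\qquad\text{and}\qquad f(\bar w[k])+\frac{\|g[k]\|^2}{2L}+2T[k]
$$

are nonincreasing. Unless $f(\bar w[k])\to-\infty$, both therefore have finite limits, and so $f(\bar w[k])$ and $\|g[k]\|^2$ converge. Summing (7) then gives $\sum_k\alpha[k]\|g[k]\|^2<\infty$. Since $\sum_k\alpha[k]=\infty$, the limit of $\|g[k]\|^2$ is zero. □

**Remark 1:** Both conclusions of [4, Theorem 1] follow from (6), and its Hessian assumption is not needed. The statement in [4] does not list a lower bound on $F$, but its proof uses one when it applies a lemma on nonnegative sequences to the cost. Section 4 shows that both conclusions can fail without such a bound.

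**Remark 2:** The proof in [4] uses the convergence of the powers of $I-d(I-A)$, which fails when $n\ge2$ and $d$ is large. Lemma 1 uses instead that $K$ is finite, and it holds for every $d>0$. A gain that prevents consensus must therefore cause saturation.

The proof of the main theorem is now complete. As a supplement, we show that its non-saturation hypothesis can be met. The criterion in [4, Theorem 2] requires $\beta(5/4)^{\delta_h}\le1$, where $\beta=1-\theta/(4n^2)$ and $\delta_h>1/2$. This cannot hold for $n\ge2$, because $\frac{15}{16}\sqrt{5/4}>1$. We therefore give a criterion with a different threshold. The induction and the use of a small gain follow [1], [2], [4].

**Theorem 2:** Suppose that Assumptions 1–4 hold, $n\ge2$, $0<d\le1/2$, and $w_i[0]=w_i^Q[-1]=0$ for all $i$. Let $h[k]=H/(k+1)^\delta$ with $H>0$ and $0<\delta<1$, and let $0\le\alpha[k]\le\eta h[k]$. Let $\lambda$ be the smallest positive eigenvalue of $I-A$, and put $c=d+\eta C_g$. Then there is no saturation provided that

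$$
K\ge\frac12+c\left(2+\frac{6\sqrt n}{\lambda(1-\delta)}\right). \tag{9}
$$

*Proof:* We have $x_i[0]=0$. Suppose that no quantizer saturates at times $0,\dots,k$. For $r\le k$, (3) and (4) give

$$
w_i[r+1]=w_i[r]-d\sum_j a_{ij}\bigl(w_i[r]-w_j[r]\bigr)+\varepsilon_i[r],\qquad\|\varepsilon_i[r]\|_\infty\le c\,h[r].
$$

Fix a coordinate $\ell$, and let $z[r]\in\mathbb R^n$ have entries $[w_i[r]-\bar w[r]]_\ell$. The symmetric matrix $I-A$ has its spectrum in $[0,2]$, and its kernel consists of the constant vectors. Thus, with $\rho=1-d\lambda\in[0,1)$,

$$
\|z[r+1]\|\le\rho\|z[r]\|+\sqrt n\,c\,h[r],\qquad z[0]=0.
$$

Chebyshev's sum inequality states that $\sum_{r<k}s_rt_r\le\frac1k\sum_{r<k}s_r\sum_{r<k}t_r$ when $s_r$ is nondecreasing and $t_r$ is nonincreasing. For $k\ge1$, it yields

$$
\|z[k]\|\le\sqrt n\,c\sum_{r<k}\rho^{k-1-r}h[r]
\le\frac{\sqrt n\,c}{k}\cdot\frac1{d\lambda}\cdot\frac{Hk^{1-\delta}}{1-\delta}
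\le\frac{3\sqrt n\,c}{d\lambda(1-\delta)}\,h[k+1].
$$

The final bound also holds for $k=0$. Using $h[k]\le2h[k+1]$ and (9), we obtain

$$
\bigl|[w_i[k+1]-w_i^Q[k]]_\ell\bigr|\le2d\|z[k]\|+\bigl(c+\tfrac12\bigr)h[k]\le\bigl(K+\tfrac12\bigr)h[k+1].
$$

Hence no quantizer saturates at time $k+1$. □

For sufficiently small positive $d$ and $\eta$, (9) holds with $K=1$. If also $\alpha[k]=\eta h[k]$ and $\delta>1/2$, then Assumption 5 holds, and Theorem 1 applies with three-level quantizers.

## 4. Example

This section shows that the first alternative of Theorem 1 can occur. Take any network satisfying Assumptions 2–4 and any $d>0$. Let $p=K=1$ and

$$
f_i(w)=w,\qquad h[k]=\frac1{k+1},\qquad\alpha[k]=\frac{h[k]}4,\qquad w_i[0]=w_i^Q[-1]=0.
$$

Assumptions 1 and 5 hold, and the Hessians are identically zero. All agents have the same state at every iteration, so the coupling term in (3) vanishes. We have $e_i[0]=0$, and $|e_i[k]|\le1/2$ implies

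$$
|x_i[k+1]|\le\frac{\alpha[k]+h[k]/2}{h[k+1]}=\frac34\cdot\frac{k+2}{k+1}\le\frac32.
$$

By induction there is no saturation. Nevertheless, $\nabla F\equiv n$ and $F(\bar w[k])=-n\sum_{r<k}\alpha[r]\to-\infty$.

## 5. Conclusions

We gave a short proof of the convergence theorem of [4]. Under Assumptions 1–5 and without saturation, the agents reach consensus, and the gradient at their average tends to zero if the cost is bounded below. The proof consists of the identity (5) and the inequalities (7) and (8). Lemma 1 uses the connectivity of the graph at a single iteration, so networks that are connected only over time intervals would need a further argument.
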